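# Sparse Wasserstein Barycenters in Any Dimension: An Additive Two Beyond k-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $m$-sparse Wasserstein barycenter of $k$ discrete measures minimizes their weighted squared type-2 Wasserstein distances among measures with at most $m$ atoms. For one input measure, this is Euclidean k-means with $m$ centers. The best previous method turns a $\rho$-approximation for k-means into a $(2\rho+1+\varepsilon)$-approximation for sparse barycenters. We show that the loss need not be multiplicative: the ratio $\rho+2+\varepsilon$ is attainable in every dimension. The algorithm clusters $O(\varepsilon^{-2})$ adaptively displaced copies of a single input measure. The displacements also remove the worst case of local search, whose ratio for k-means is $9$. This gives a deterministic polynomial-time $(5+\varepsilon)$-approximation in arbitrary dimension, and the ratio $5-2/k+\varepsilon$ under equal weights. The case $k=1$ is a $(3+\varepsilon)$-approximation for Euclidean k-means. The ratios $\rho+2+\varepsilon$ and $5+\varepsilon$ extend to fractional fair k-means, where the additive two is optimal unless P = NP.

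## 1 Introduction

A sparse Wasserstein barycenter summarizes several distributions by a prescribed number of weighted points. Let $|\cdot|$ be the Euclidean norm, and write
$$W_2^2(\mathbb P,\mathbb Q)=\inf\{\mathbb E|X-Y|^2: X\sim\mathbb P,\ Y\sim\mathbb Q\}.$$
The input consists of probability measures $\mathbb P_1,\dots,\mathbb P_k$ whose supports $\Xi_i\subseteq\mathbb R^d$ have at most $n$ points each, positive weights $\lambda_1,\dots,\lambda_k$ summing to one, and an integer $m\ge1$. All data are rational. The problem is
$$v_m^*=\min_{|\operatorname{supp}\mathbb P|\le m}\ \sum_{i\in[k]}\lambda_iW_2^2(\mathbb P,\mathbb P_i).\tag{SWB}$$
Bounds on the support arise, for example, in clustering distributions (Ye et al. 2017) and in fusing neural networks (Singh and Jaggi 2020).

When $k=1$, (SWB) is weighted Euclidean k-means with $m$ centers. Since $k$ counts measures here, we call that problem *$m$-means*.

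### 1.1 Literature review

Without a support bound, the barycenter problem of Agueh and Carlier (2011) is solvable in polynomial time in fixed dimension and NP-hard in general (Altschuler and Boix-Adserà 2021, 2022). Wang and Xie (2025) gave a polynomial-time approximation scheme whose candidate atoms are averages of $t$ input atoms. They proved that these candidates also preserve $v_m^*$ within a factor $1+1/t$. Selecting $m$ of them, however, was left to a mixed-integer program. That selection problem is our starting point. It has no approximation scheme unless P = NP (Izzo et al. 2021).

The known polynomial-time algorithms for (SWB) call a $\rho$-approximation for $m$-means. Up to an additive $\varepsilon$, Yang and Ding (2024) obtained the ratio $(2+\sqrt\rho)^2$, and Song et al. (2025) obtained $4\rho+1$.

The closest work is Cheng et al. (2026), who reached $2\rho+1$. They identified an inner product, which they call the *alignment*, as the source of the loss. They control it by regularizing a linear relaxation and then make one clustering call. Their result covers fractional fair k-means, for which they also proved that every ratio below $3$ is NP-hard, even on the line. For unsquared distances, the triangle inequality gives the additive bound $\rho+2$ (Bera et al. 2019). No such bound was known for squared distances.

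For $m$-means itself, there is an approximation scheme in fixed dimension (Friggstad et al. 2019), but none in arbitrary dimension unless P = NP (Awasthi et al. 2015). Kanungo et al. (2004) showed that multi-swap local search has ratio $9+\varepsilon$, and that $9$ is tight for that method. Duality-based algorithms lowered the ratio to $6.357$ (Ahmadian et al. 2017), $5.912$ (Cohen-Addad et al. 2022), $4+\varepsilon$ (Charikar et al. 2026) and $3+\ln2+\varepsilon$ (Anand et al. 2026). The last value is the smallest known to us, and it gives $2\rho+1\approx8.39$. This constant is moving quickly, but our reduction improves on $2\rho+1$ for every $\rho>1$.

We control the alignment by changing the points given to the clustering algorithm. The analysis uses the telescoping argument of online gradient descent (Zinkevich 2003). Approximation algorithms were used inside online methods by Kakade et al. (2009).

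### 1.2 Summary of contributions

Fix $\varepsilon\in(0,1]$.

(i) Every $\rho$-approximation for $m$-means yields a $(\rho+2+\varepsilon)$-approximation for (SWB). The reduction preserves the dimension, and its linear programs have only $O(mnk)$ variables.

(ii) In arbitrary dimension, (SWB) has a deterministic polynomial-time $(5-2\min_i\lambda_i+\varepsilon)$-approximation. In particular, Euclidean k-means has a $(3+\varepsilon)$-approximation.

(iii) For $k\ge4$ equally weighted measures, the ratio in (i) improves to $\rho+2-2/k+\varepsilon$. In fixed dimension this is $3-2/k+\varepsilon$. No rule that builds a bounded list of supports from each input separately beats $3-2/k$, whatever its running time.

(iv) One list of $O(\varepsilon^{-2})$ supports works simultaneously for all clustering constraints that are preserved by merging clusters. This gives the ratios $\rho+2+\varepsilon$ and $5+\varepsilon$ for fractional fair k-means.

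Section 2 develops the displacement scheme. Section 3 applies it to an arbitrary clustering algorithm, and Section 4 applies it to local search. Section 5 treats constrained clustering, and Section 6 lists what remains open.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $\lambda_{\min}=\min_i\lambda_i$. All probability spaces are finite. For random vectors, $\langle X,Y\rangle=\mathbb E[X^\top Y]$ and $\|X\|^2=\mathbb E|X|^2$. For a finite nonempty set $S$, the point of $S$ nearest to $y$ is $N_S(y)$, with ties broken lexicographically.

## 2 Preliminary results and approximation scheme

For a finite set $S\subseteq\mathbb R^d$, let $v(S)$ be the least barycenter cost of a measure supported in $S$. It is the value of a linear program in $O(|S|nk)$ transport variables. Our task is therefore to find $S$ with $|S|\le m$ and small $v(S)$.

### 2.1 Supports built from one input measure

Fix an optimal solution of (SWB) and its optimal transport plans. Let $J\in[m]$ be the index of a random atom of this solution. Given $J$, draw $X_1,\dots,X_k$ independently according to the plans, so that $X_i\sim\mathbb P_i$. Define
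$$M_i=\mathbb E[X_i\mid J],\qquad Z=\sum_i\lambda_iM_i,\qquad a_i=M_i-X_i,\qquad u_i=Z-M_i .$$
The vector $a_i$ is orthogonal to every function of $J$, and $u_i$ is a function of $J$. Among functions of $J$, the vector $Z$ minimizes $\sum_i\lambda_i\|X_i-Z\|^2$. It takes at most $m$ values, so
$$v_m^*=\sum_i\lambda_i\|X_i-Z\|^2=\sum_i\lambda_i\big(\|a_i\|^2+\|u_i\|^2\big).\tag{1}$$

**Lemma 1.** *Let $h\in[k]$, let $c:\Xi_h\to S$ be any map, and put $b=c(X_h)-X_h$. For every $\kappa\in[1-\lambda_h,1]$,*
$$v(S)\le v_m^*+(2\kappa-1)\|a_h\|^2+\|u_h\|^2+\|b\|^2-2\langle u_h+\kappa a_h,b\rangle.\tag{2}$$

*Proof.* Let $C$ be any $S$-valued random vector. Since $\sum_i\lambda_i(X_i-Z)=-\sum_i\lambda_ia_i$, expanding around $Z$ gives
$$v(S)\le\sum_i\lambda_i\|X_i-C\|^2=v_m^*+\|C-Z\|^2+2\sum_i\lambda_i\langle a_i,C-Z\rangle .$$

First take $C=c(X_h)$. Then $C-Z=b-a_h-u_h$, and
$$\|C-Z\|^2=\|a_h\|^2+\|u_h\|^2+\|b\|^2-2\langle u_h+a_h,b\rangle .$$
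The terms with $i\ne h$ vanish by conditional independence. The term with $i=h$ equals $2\lambda_h(\langle a_h,b\rangle-\|a_h\|^2)$. This proves (2) for $\kappa=1-\lambda_h$.

Next take $C=c(X_h')$, where $X_h'$ is a fresh conditionally independent copy of $X_h$ given $J$. The value of $\|C-Z\|^2$ is unchanged, and every $\langle a_i,C-Z\rangle$ vanishes. This proves (2) for $\kappa=1$.

The right-hand side of (2) is affine in $\kappa$, so the intermediate values follow. ∎

Clustering $\mathbb P_h$ makes $\|b\|^2\le\rho\|a_h\|^2$. The difficulty is the inner product in (2), which involves the unknown optimum. Bounding it by Cauchy–Schwarz gives only the ratio $1+(1+\sqrt\rho)^2$.

### 2.2 Clustering routines and the displacement scheme

A *labeling* of a random vector $Y$ is a random variable $J\in[m]$ jointly distributed with $Y$. It need not be a function of $Y$, so fractional clusterings are included.

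**Definition 1.** Let $\rho\ge1$ and $\sigma\ge0$. A *$(\rho,\sigma)$-routine* receives the law of $Y$ and returns a set $S$ with $|S|\le m$ such that, for every labeling $J$,
$$\|r\|^2+2\sigma\langle e,r\rangle\le\rho\|e\|^2,\qquad\text{where } r=N_S(Y)-Y,\quad e=\mathbb E[Y\mid J]-Y.\tag{3}$$

The optimal $m$-means cost of $Y$ is at most $\|e\|^2$. Hence every $\rho$-approximation is a $(\rho,0)$-routine. Section 4 shows that local search is nearly a $(3,1)$-routine.

Our scheme calls a routine repeatedly. After each call, it pushes every point slightly away from the center that served it, and pulls it slightly back toward its original position.

> **Algorithm 1: Displacement scheme**
>
> **Input:** a finitely supported measure $\mathbb Q$, a routine, and parameters $\gamma\ge1$ and $\eta>0$.
>
> 1. Set $T=\lceil\eta^{-2}\rceil$, and set $g_1(x)=0$ for each atom $x$ of $\mathbb Q$.
> 2. For $s=1,\dots,T$:
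>    - Run the routine on the points $x+g_s(x)$, with their original masses, to obtain $S_s$.
>    - Put $c_s(x)=N_{S_s}(x+g_s(x))$ and $r_s(x)=c_s(x)-x-g_s(x)$.
>    - Put $g_{s+1}(x)=g_s(x)-\eta\,\big(r_s(x)+\gamma g_s(x)\big)$.
>
> **Output:** the list $S_1,\dots,S_T$.

For $\kappa\in[0,1]$, define
$$\alpha=(\sigma+\kappa)\gamma-\rho-\kappa,\qquad \beta=2(1+\sigma)\gamma-\rho-1,\qquad \theta=\frac{(\gamma-1)^2}{2\gamma-1}.\tag{4}$$
We will usually choose $\gamma$ so that $\alpha=0$.

**Lemma 2.** *Suppose that $\beta>0$. There is $c_0>0$, depending only on upper bounds for $\rho,\sigma,\gamma$ and $1/\beta$, for which the following holds whenever $\eta\le c_0\varepsilon$. Let $X\sim\mathbb Q$, let $J$ be any labeling of $X$, and let $u$ be any $\mathbb R^d$-valued function of $J$. Put $a=\mathbb E[X\mid J]-X$ and $b_s=c_s(X)-X$. Then*
$$\frac1T\sum_{s=1}^T\Big(\|b_s\|^2-2\langle u+\kappa a,b_s\rangle\Big)\le\Big(\rho+\frac{\alpha^2}{\beta}+\varepsilon\Big)\|a\|^2+(\theta+\varepsilon)\|u\|^2.\tag{5}$$

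*Proof.* For a random vector $g$, write $g^\parallel=\mathbb E[g\mid J]$ and $g^\perp=g-g^\parallel$. These are complementary orthogonal projections, with $a=a^\perp$ and $u=u^\parallel$. Define
$$\langle g,g'\rangle_\sigma=\langle g,g'\rangle+\sigma\langle g^\perp,g'^\perp\rangle,\qquad g^*=u+\frac{\sigma+\kappa}{1+\sigma}\,a .$$
We identify $g_s$ and $r_s$ with $g_s(X)$ and $r_s(X)$. Let $\Delta_s=r_s+\gamma g_s$, and let $F_s$ be the $s$-th summand in (5).

*One iteration.* We omit the index $s$. For $Y=X+g$, the vector $e$ in (3) is $a-g^\perp$. Since $b=r+g$, inequality (3) gives
$$
\begin{aligned}
F&=\|r\|^2+2\langle r,g\rangle+\|g\|^2-2\langle u+\kappa a,r+g\rangle\\
&\le\rho\|a-g^\perp\|^2+\|g\|^2-2\langle u+\kappa a,g\rangle+2\big\langle r,\ g+\sigma g^\perp-u-(\sigma+\kappa)a\big\rangle .
\end{aligned}
$$
The last term equals $2\langle r,g-g^*\rangle_\sigma$. Substituting $r=\Delta-\gamma g$ and collecting terms, we obtain
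$$F\le Q(g)+2\langle\Delta,g-g^*\rangle_\sigma,\tag{6}$$
where
$$Q(g)=\rho\|a\|^2+2\alpha\langle a,g^\perp\rangle-\beta\|g^\perp\|^2+2(\gamma-1)\langle u,g^\parallel\rangle-(2\gamma-1)\|g^\parallel\|^2 .$$

*Summing the iterations.* The update $g_{s+1}=g_s-\eta\Delta_s$ implies
$$2\langle\Delta_s,g_s-g^*\rangle_\sigma=\frac{\|g_s-g^*\|_\sigma^2-\|g_{s+1}-g^*\|_\sigma^2}{\eta}+\eta\|\Delta_s\|_\sigma^2 .\tag{7}$$
The first term telescopes. Since $g_1=0$ and $T\ge\eta^{-2}$, its average is at most
$$\eta\|g^*\|_\sigma^2\le\eta(1+\sigma)\big(\|a\|^2+\|u\|^2\big).$$

For the second term, (3) and Cauchy–Schwarz give $\|r_s\|\le(2\sigma+\sqrt\rho)\,\|a-g_s^\perp\|$. Therefore
$$\|\Delta_s\|_\sigma^2\le K\big(\|a\|^2+\|g_s\|^2\big),\qquad K=2(1+\sigma)(2\sigma+\sqrt\rho+\gamma)^2 .$$
Averaging (6) and using (7) now yields
$$\frac1T\sum_sF_s\le\sup_g\big\{Q(g)+\eta K\|g\|^2\big\}+\eta(K+1+\sigma)\big(\|a\|^2+\|u\|^2\big).$$

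Suppose that $\eta K<\min\{\beta,2\gamma-1\}$. Completing the square separately in $g^\perp$ and $g^\parallel$ bounds the supremum by
$$\Big(\rho+\frac{\alpha^2}{\beta-\eta K}\Big)\|a\|^2+\frac{(\gamma-1)^2}{2\gamma-1-\eta K}\,\|u\|^2 .$$
The resulting coefficients exceed $\rho+\alpha^2/\beta$ and $\theta$ by $O(\eta)$. A sufficiently small $c_0$ gives (5). ∎

The inner product $\langle\cdot,\cdot\rangle_\sigma$ and the vector $g^*$ depend on $J$, but the algorithm uses neither. One run therefore satisfies (5) for all labelings at once. From now on, $\eta$ is a rational number in $[c_0\varepsilon/2,c_0\varepsilon]$, so $T=O(\varepsilon^{-2})$.

**Theorem 1.** *Let $\kappa\in[1-\lambda_{\min},1]$ and suppose that $\beta>0$. Let $S_1^h,\dots,S_T^h$ be the output of Algorithm 1 on $\mathbb P_h$ with a $(\rho,\sigma)$-routine. Then*
$$\sum_{h\in[k]}\lambda_h\min_{s\in[T]}v(S_s^h)\le\Big(\max\Big\{\rho+2\kappa+\frac{\alpha^2}{\beta},\ 2+\theta\Big\}+\varepsilon\Big)v_m^* .$$

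*Proof.* Fix $h$. Apply Lemma 1 to each map $c_s$, average over $s$, and use Lemma 2 with $a=a_h$ and $u=u_h$. This gives
$$\min_sv(S_s^h)\le v_m^*+\Big(\rho+2\kappa-1+\frac{\alpha^2}\beta+\varepsilon\Big)\|a_h\|^2+(1+\theta+\varepsilon)\|u_h\|^2 .$$
Multiply by $\lambda_h$, sum over $h$, and use (1). ∎

## 3 Approximation algorithms based on an arbitrary clustering algorithm

### 3.1 Sampling one measure and its deterministic counterpart

Theorem 1 bounds an average over the input measures. We can therefore either sample one measure or try them all.

> **Algorithm 2: Sparse barycenter by displacement**
>
> **Input:** an instance of (SWB), a routine, and parameters $\gamma$ and $\eta$.
>
> 1. In the randomized version, draw one index $h$ with probability $\lambda_h$. In the deterministic version, use every $h\in[k]$.
> 2. Run Algorithm 1 on each selected $\mathbb P_h$.
> 3. Solve the linear program for $v(S)$ on each returned set $S$.
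>
> **Output:** the cheapest measure found.

The output has at most $m$ atoms. The bound of Theorem 1 holds for the deterministic version, and in expectation for the randomized version. The latter makes $O(\varepsilon^{-2})$ calls, each on at most $n$ points of $\mathbb R^d$. The former makes $k$ times as many. For fixed $\varepsilon$, both run in polynomial time if the routine does.

**Theorem 2.** *Given a $\rho$-approximation for weighted $m$-means, Algorithm 2 attains the ratio*
$$\rho+2-2\min\{\lambda_{\min},1/4\}+\varepsilon .$$
*This is at most $\rho+2+\varepsilon$ for all weights. It equals $\rho+2-2/k+\varepsilon$ for $k\ge4$ equal weights.*

*Proof.* Take $\sigma=0$, $\kappa=\max\{1-\lambda_{\min},3/4\}$ and $\gamma=1+\rho/\kappa$. By (4),
$$\alpha=0,\qquad\beta\ge\rho+1,\qquad\theta=\frac{\rho^2}{\kappa(2\rho+\kappa)}\le\frac{16\rho^2}{24\rho+9}\le\rho-\frac12 .$$
The last inequality is equivalent to $8\rho^2-3\rho-9/2\ge0$, which holds for $\rho\ge1$. Thus $2+\theta\le\rho+3/2\le\rho+2\kappa$, and Theorem 1 gives the ratio $\rho+2\kappa+\varepsilon$. ∎

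*Remark 1.* For every fixed $d$ and $\rho>1$, weighted $m$-means in $\mathbb R^d$ has a polynomial-time $\rho$-approximation (Friggstad et al. 2019). In fixed dimension, Theorem 2 therefore gives $3-2/k+\varepsilon$ for $k\ge4$ equal weights.

For fewer measures, other values of $\gamma$ do better than Theorem 2. At $\rho=1$ and $\sigma=0$, the choice $(\kappa,\gamma)=(1/2,9/5)$ makes the maximum in Theorem 1 equal to $146/65$. The choice $(2/3,2)$ makes it $43/18$. By continuity in $\rho$, two equally weighted measures admit the ratio $9/4$ in fixed dimension, and three admit $12/5$.

### 3.2 A matching lower bound for supports built from one measure

A *one-measure rule of length $T$* maps $(h,\mathbb P_h,m)$ to a list of $T$ sets, each with at most $m$ points. It is not required to be efficient. Algorithm 1 with exact clustering is such a rule. The next theorem shows that its ratio is optimal for every $k\ge4$.

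**Theorem 3.** *Fix $k\ge2$, $\varepsilon>0$ and a one-measure rule of any fixed length $T$. There is an equally weighted instance in $\mathbb R^k$ on which every set $S$ in each of the $k$ lists satisfies $v(S)\ge(3-2/k-\varepsilon)v_m^*$.*

*Proof.* Let $f_1,\dots,f_k$ be the standard basis, and place sites $p_\ell=100\ell f_1$ for $\ell\in[R]$. Draw $\omega\in[k]^R$ and $\ell^*\in[R]$ uniformly and independently. Let $\omega^i$ be $\omega$ with coordinate $\ell^*$ replaced by $i$. Let $\mathbb P_i$ be uniform on the $2R$ points $p_\ell\pm f_{\omega^i_\ell}$, and put $m=2R-1$.

The measures agree away from site $\ell^*$. Using their common atoms and the point $p_{\ell^*}$ shows that $v_m^*\le1/R$. On the other hand, every $S$ satisfies
$$2R\,v(S)\ge\frac1k\sum_{i\in[k]}\sum_{x\in\Xi_i}|x-N_S(x)|^2.\tag{8}$$

Fix $\delta\in(0,1)$, and consider a set $S$ in the list of $\mathbb P_h$. Call a site *deficient* if one of its two atoms of $\mathbb P_h$ is farther than $\delta$ from $S$. Call it *clean* if it is not deficient and exactly two points of $S$ lie within distance $10$ of it.

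Put $L=\lceil6/\delta^2\rceil$. If more than $L$ sites are deficient, then at least $L$ of them are common to all measures. In that case (8) gives $v(S)\ge3/R$, as required.

Otherwise, at most $3L$ sites are not clean. Indeed, each nondeficient site has at least two nearby points of $S$, and $|S|<2R$, so at most $2L$ of these sites have three or more. It remains to handle the listed sets of this second kind.

Given $\mathbb P_h$, the index $\ell^*$ is uniform on $\{\ell:\omega_\ell^h=h\}$. The size of this set is distributed as $1+\mathrm{Bin}(R-1,1/k)$, whose reciprocal has mean at most $k/R$. Hence the probability that $\ell^*$ fails to be clean for some listed set of the second kind is at most $3LTk^2/R$. For large $R$, we can fix an outcome in which $\ell^*$ is clean for all of them.

Take such a set $S$. Some site has at most one point of $S$ within distance $10$. That site is not $\ell^*$, and it contributes at least $2$ to (8). At site $\ell^*$, both atoms of every $\mathbb P_i$ with $i\ne h$ are at distance at least $\sqrt2-\delta$ from $S$. Consequently,
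$$R\,v(S)\ge1+(1-1/k)(\sqrt2-\delta)^2 .$$
A sufficiently small $\delta$ completes the proof. ∎

## 4 Approximation algorithms based on local search

Used as a $9$-approximation in Theorem 2, local search would give a ratio of about $11$. We show that it satisfies (3) with $(\rho,\sigma)$ close to $(3,1)$.

For $(\rho,\sigma)=(3,1)$, inequality (3) reads $\|r+e\|\le2\|e\|$. The ratio $9$ therefore requires $r=-3e$: each point must be served from the direction opposite to its optimal center. Pushing the points away from their serving centers then moves them toward their optimal centers, which is what Algorithm 1 exploits.

### 4.1 Local search over averages of atoms

Fix an integer $t\ge2$. Given $Y$, let $G_t$ be the set of averages of $t$ of its atoms, with repetitions allowed. This is the candidate support of Wang and Xie (2025). The following property is their centroid lemma, whose argument goes back to Inaba et al. (1994).

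**Lemma 3.** *For every random vector $Y'$ supported on atoms of $Y$, some $o\in G_t$ satisfies $\|Y'-o\|^2\le(1+1/t)\|Y'-\mathbb EY'\|^2$.*

*Proof.* For each fixed $o$, we have $\|Y'-o\|^2=\|Y'-\mathbb EY'\|^2+|o-\mathbb EY'|^2$. If $o$ is the average of $t$ independent copies of $Y'$, the last term has mean $\|Y'-\mathbb EY'\|^2/t$. ∎

> **Algorithm 3: Multi-swap local search**
>
> **Input:** the law of $Y$ and integers $m$ and $t$.
>
> 1. If $Y$ has at most $m$ atoms, return them. Otherwise, start from any tuple $(w_1,\dots,w_m)\in G_t^m$. Its cost is $\mathbb E\min_i|Y-w_i|^2$.
> 2. While replacing at most $t$ entries by points of $G_t$ brings the cost below $1-1/(tm)$ times its current value, make such a replacement.
>
> **Output:** $S=\{w_1,\dots,w_m\}$.

If $Y$ has $n>m$ atoms, each step examines $n^{O(t^2)}$ replacements. All costs are rationals of polynomial bit length, and they decrease geometrically. The running time is therefore polynomial for fixed $t$.

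The next proof uses the swaps of Arya et al. (2004). It follows Kanungo et al. (2004), but allows fractional labelings and keeps the inner product that they bound away.

**Lemma 4.** *Algorithm 3 is a $(3\sigma,\sigma)$-routine with $\sigma=(t+1)/(t-1)$.*

*Proof.* If the algorithm returns in Step 1, then $r=0$ and (3) holds. Otherwise, fix a labeling $J$ and put $z_j=\mathbb E[Y\mid J=j]$. Lemma 3 gives points $o_j\in G_t$ with
$$\|Y-o_J\|^2\le(1+1/t)\|e\|^2 .\tag{9}$$
For labels of probability zero, choose $z_j$ and $o_j\in G_t$ arbitrarily.

Let $\pi(j)$ be the index of an entry nearest to $z_j$. Since $e$ is orthogonal to functions of $J$, and $z_J-N_S(Y)=e-r$, we have
$$\|Y-w_{\pi(J)}\|^2=\|e\|^2+\|z_J-w_{\pi(J)}\|^2\le\|e\|^2+\|e-r\|^2 .\tag{10}$$

Call an index *free* if it is outside the image of $\pi$. To each index $i$ with $q=|\pi^{-1}(i)|\ge1$, allot $q-1$ free indices of its own. This is possible because there are equally many indices and labels. For each such $i$, define weighted swaps as follows.

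- If $q\le t$, remove $i$ and its allotted indices, and insert $o_j$ for all $j\in\pi^{-1}(i)$. This swap has weight $1$.
- If $q>t$, take every swap that removes one allotted index and inserts one $o_j$ with $j\in\pi^{-1}(i)$. Each has weight $1/(q-1)$.

Every label is inserted with total weight $1$, so the sum of all weights is at most $m$. Every index is removed with total weight at most $1+1/t$. A swap that does not insert $o_j$ does not remove $\pi(j)$.

Let $I$ be an index with $w_I=N_S(Y)$. After a swap, serve $Y$ by $o_J$ if $J$ was inserted. Otherwise, serve it by $w_I$ if $I$ remains, and by $w_{\pi(J)}$ if $I$ was removed. At every outcome, the cost changes by at most
$$\mathbb I_{\{J\text{ inserted}\}}\big(|Y-o_J|^2-|r|^2\big)+\mathbb I_{\{I\text{ removed}\}}\big(|Y-w_{\pi(J)}|^2-|r|^2\big).$$
Here the second bracket is nonnegative, because $w_I$ is nearest to $Y$.

By the stopping rule, each swap changes the expected cost by at least $-\|r\|^2/(tm)$. Taking expectations and summing with the weights gives
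$$-\frac1t\|r\|^2\le\|Y-o_J\|^2-\|r\|^2+\Big(1+\frac1t\Big)\big(\|Y-w_{\pi(J)}\|^2-\|r\|^2\big).$$
Substituting (9) and (10), we obtain
$$\Big(1-\frac1t\Big)\|r\|^2\le\Big(1+\frac1t\Big)\big(3\|e\|^2-2\langle e,r\rangle\big).$$
This is (3) with the stated parameters. ∎

### 4.2 Approximation guarantee

**Theorem 4.** *For every fixed $\varepsilon\in(0,1]$, a deterministic polynomial-time algorithm returns a measure with at most $m$ atoms and cost at most*
$$(5-2\lambda_{\min}+\varepsilon)\,v_m^* .$$
*The parameters $n,k,m$ and $d$ are all part of the input.*

*Proof.* Run the deterministic version of Algorithm 2 with Algorithm 3 as its routine. Take $t=1+\lceil12/\varepsilon\rceil$. Lemma 4 then gives $\sigma>1$ and $\rho=3\sigma\le3+\varepsilon/2$. Choose
$$\kappa=1-\lambda_{\min},\qquad\gamma=\frac{3\sigma+\kappa}{\sigma+\kappa}\in[2,3].$$
By (4), we have $\alpha=0$, $\beta\ge\sigma+3$ and $\theta\le4/5$. Thus $2+\theta<3\le\rho+2\kappa$. Theorem 1, applied with accuracy $\varepsilon/2$, gives the ratio $3+2\kappa+\varepsilon$. ∎

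Taking $k=1$, so that $\lambda_{\min}=1$, gives the following.

**Corollary 1.** *Weighted Euclidean k-means has a deterministic polynomial-time $(3+\varepsilon)$-approximation, with the number of centers and the dimension part of the input.*

*Remark 2.* In this case $\gamma=3$, and no linear program is needed. The algorithm runs local search $O(\varepsilon^{-2})$ times, updates $g\leftarrow g-\eta(r+3g)$ between runs, and keeps the centers that are best on the original points. The lower bound of $9$ in Kanungo et al. (2004) does not apply, since it concerns a local optimum for the undisplaced points.

## 5 Extensions

### 5.1 One list for all clusterings

The list produced by Algorithm 1 contains points near the centroids of every clustering, whether or not that clustering is optimal.

**Theorem 5.** *Run Algorithm 1 on the law of $X$, using a $(\rho,\sigma)$-routine with $\rho\ge\sigma$ and $\gamma=(\rho+1)/(\sigma+1)$. For every labeling $J$ of $X$, with $Z=\mathbb E[X\mid J]$,*
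$$\frac1T\sum_{s=1}^T\|X-N_{S_s}(Z)\|^2\le(\rho+2+\varepsilon)\,\|X-Z\|^2 .$$

*Proof.* Put $a=Z-X$. Since $a$ is orthogonal to functions of $J$, and $c_s(X)\in S_s$,
$$\|X-N_{S_s}(Z)\|^2=\|a\|^2+\|Z-N_{S_s}(Z)\|^2\le\|a\|^2+\|b_s-a\|^2=2\|a\|^2+\|b_s\|^2-2\langle a,b_s\rangle .$$
Apply Lemma 2 with $\kappa=1$ and $u=0$. For these parameters, $\alpha=0$ and $\beta=\rho+1$. ∎

The assignment $N_{S_s}(Z)$ moves each cluster as a whole. It may merge clusters, but it never splits one.

### 5.2 Approximation guarantee for fair k-means

In *fractional fair k-means*, weighted points belong to possibly overlapping groups and are assigned fractionally to at most $m$ centers. The share of each group in each cluster must lie between given bounds. More generally, one may require the mass vector of every cluster to satisfy a given system of homogeneous linear inequalities.

**Corollary 2.** *In arbitrary dimension, these problems have a deterministic polynomial-time $(5+\varepsilon)$-approximation that satisfies all constraints exactly. Given a $\rho$-approximation for weighted $m$-means, they also have a $(\rho+2+\varepsilon)$-approximation.*

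*Proof.* Apply Theorem 5 to the input points, using either Algorithm 3 or the given approximation. For each listed set, compute the cheapest feasible assignment by linear programming, and return the best one.

Let $J$ describe an optimal constrained solution, whose cost is at least $\|X-Z\|^2$. Sums of feasible mass vectors are feasible, so each assignment $N_{S_s}(Z)$ satisfies the constraints. Theorem 5 and Lemma 4 give the two ratios after rescaling $\varepsilon$. ∎

*Remark 3.* The additive two in Corollary 2 is optimal. On the line, $m$-means is solved exactly by dynamic programming, so $\rho=1$. Cheng et al. (2026, Theorem 7) proved that fractional fair k-means on the line has no polynomial-time $(3-\delta)$-approximation for any fixed $\delta>0$, unless P = NP.

*Remark 4.* Suppose that there are two equally large color classes and every cluster must be exactly balanced, as in Chierichetti et al. (2017). The fractional problem is (SWB) with two equally weighted uniform measures. For fixed $S$, it is a bipartite matching problem with costs $\min_{w\in S}(|x-w|^2+|y-w|^2)$, so it has an integral optimum. Theorem 4 and Remark 1 thus give exactly balanced *integral* clusterings, with ratio $4+\varepsilon$ in arbitrary dimension and $9/4$ in fixed dimension.

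## 6 Conclusion and future work

Displacing the input between clustering calls reduces the cost of barycenter and fairness constraints to an additive two in the approximation ratio. Combined with local search, it gives the ratio $5+\varepsilon$ for sparse barycenters and $3+\varepsilon$ for Euclidean k-means.

We have not determined the approximation threshold of (SWB) in arbitrary dimension. Theorem 3 concerns only one-measure rules, and the hardness in Remark 3 concerns general fairness constraints. For fractional fair k-means, the threshold now lies between $3$ and $5$ unless P = NP. Any clustering routine satisfying (3) with $\sigma\le\rho<3$ would lower the upper bound. It would also be useful to know whether displacements help for type-$p$ costs with $p\ne2$.
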